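\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}
\title{Stochastic recursive optimal control problem without monotonicity under $G$-framework: sharp exponents for uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study recursive optimal control driven by $G$-Brownian motion when the aggregator $f$ is neither monotone nor of one-sided Osgood type in the utility variable $y$. The state equation has bounded Lipschitz coefficients and a uniformly non-degenerate diffusion, the terminal cost is bounded and Lipschitz, and $f$ keeps a strict sign near the levels where monotonicity fails. We prove that the Hamilton-Jacobi-Bellman equation has a unique bounded viscosity solution if $\partial_yf$ is bounded above by a constant plus a compactly supported $L^q$ function with $q>2$. This solution is the value function and satisfies the dynamic programming principle. For the semilinear heat equation we prove uniqueness, for all bounded data, for every locally $\alpha$-H\"older nonlinearity of linear growth with $\alpha>1/2$ that is one-sided Lipschitz near its zeros. Uniqueness fails for $q<2$ and for $\alpha\le1/2$: for every non-degenerate $G$, the aggregator $\sqrt{y^+}-1$ admits two solutions with the same periodic terminal value, although its ordinary differential equation is uniquely solvable.
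\end{abstract}

\textbf{MSC-classification}: 60G65, 60H10, 93E20, 49L25, 35K58

\section{Introduction}

Stochastic differential utility goes back to Duffie and Epstein \cite{DE}. Peng \cite{P92} obtained the dynamic programming principle and the Hamilton-Jacobi-Bellman (HJB) equation for the associated control problem with a Lipschitz aggregator. Under volatility uncertainty the same programme was carried out by Hu and Ji \cite{HJ}, on the basis of the $G$-BSDEs of Hu et al.\ \cite{HJPSa,HJPSb}. Since the aggregators used in economics are seldom Lipschitz in the utility variable, much work has gone into replacing that condition by monotonicity,
\begin{equation}\label{mono}
f(y')-f(y)\le\mu(y'-y),\qquad y<y'.
\end{equation}
We refer to \cite{PZ,ZDP,WZ} for the classical control problem and to \cite{Song,LZ} for $G$-BSDEs. Conditions of Osgood type are treated in \cite{Fan,He}. Our starting point is the paper of Tang \cite{Tang}, which studies the control problem under $G$-framework with \eqref{mono}.

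These conditions are borrowed from ordinary differential equations and make no use of the diffusion. Near a \emph{zero} of $f$ something of this kind is unavoidable. For semilinear heat equations with nondecreasing $f$ and $f(0)=0$, Fujita and Watanabe \cite{FW} and Laister et al.\ \cite{LRS} showed that the zero solution is unique among nonnegative solutions exactly when it is unique for $y'=f(y)$. The uniqueness theorems of Aguirre and Escobedo \cite{AE} and Fan et al.\ \cite{FHT}, for nonlinearities like $\sqrt y$, use concavity and the positivity of the data.

At a level where $f$ does \emph{not} vanish, the equation $y'=f(y)$ needs nothing beyond continuity. To our knowledge it was not known what the HJB equation, or even the semilinear heat equation, needs there. We show that the answer is half a derivative.

\begin{enumerate}
\item[(i)] For uniformly parabolic HJB equations under $G$-framework, with bounded coefficients and bounded Lipschitz terminal values, \eqref{mono} can be weakened to $\partial_yf\le\mu+k(y)$. Here $k\in L^q$ with $q>2$, and $k$ is supported in a compact set near which $f$ has a strict sign (Theorem \ref{main}). The diffusion may be controlled, so the equation need not be convex.
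\item[(ii)] For $\partial_tv+\Delta v+f(v)=0$, no integrability of $f'$ is needed. Uniqueness holds for all bounded data if $f$ is locally $\alpha$-H\"older with $\alpha>1/2$, has linear growth, and satisfies \eqref{mono} near its zeros (Theorem \ref{holder}). For instance, $f$ may be positive and nowhere differentiable.
\item[(iii)] Both statements fail for $f(y)=\sqrt{y^+}-1$, which is $1/2$-H\"older and has $f'\in L^q_{loc}$ for all $q<2$ (Theorem \ref{counter}). So uniqueness for $y'=f(y)$, for every initial value, does not imply uniqueness for the parabolic equation. For $f(y)=(y^+)^\alpha-1$ with $0<\alpha<1$, uniqueness holds for all bounded Lipschitz terminal values if and only if $\alpha>1/2$.
\end{enumerate}

The exponent has a simple origin. Diffusion can balance the aggregator and hold a spatial minimum of the solution at a fixed level. Near that point the solution looks like $x^2$, and the linearized equation has the potential $f'(x^2)$. For $f'(y)\sim y^{\alpha-1}$ this potential is locally integrable exactly when $\alpha>1/2$. The difficulty is to show that no solution behaves worse.

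For (i) we double the variables and change the unknown, as in \cite{CIL,Kob}. The new feature is that the change of unknown depends on the distance between the two points, and that distance determines the size of the gradient at a maximum. The change of unknown can then use the sign of $f$ where the gradient is small and the diffusion where it is large. For (ii) we show that $f'(v)$ is a distribution of parabolic order better than $-1$, by a non-stationary phase argument (see \cite{Stein}) on cylinders adapted to $v$. We then use a martingale argument familiar from regularization by noise \cite{Davie,CG,Le}.

Our assumptions do not contain those of \cite{Tang}, which allow degenerate diffusions, linear growth and $d\langle B\rangle$-terms. We do not decide the endpoint $q=2$, and we prove (ii) only for the heat equation.

The paper proceeds as follows. Section 2 collects known facts and Section 3 sets up the control problem. Statements (i), (ii) and (iii) are proved in Sections 4, 5 and 6. Section 7 treats an Epstein-Zin aggregator, and the Appendix contains two standard estimates.

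\section{Preliminaries}

\subsection{$G$-expectation}
Let $B$ be a $d$-dimensional $G$-Brownian motion under the $G$-expectation $\widehat{\mathbb E}$, where
\[
G(A)=\tfrac12\sup_{\gamma\in\Gamma}\tr(\gamma A)
\]
and $\Gamma$ is a compact convex set of positive definite matrices. The spaces $L_G^p$, $M_G^p$, $H_G^p$ and $S_G^p$ are those of \cite{P19,HJPSa}.

\subsection{$G$-BSDEs with Lipschitz coefficients}
A solution of
\begin{equation}\label{gbsde}
Y_t=\xi+\int_t^Tg(s,Y_s,Z_s)\,ds-\int_t^TZ_s\,dB_s-(K_T-K_t)
\end{equation}
is a triple with $Y\in S_G^2$, $Z\in H_G^2$, and $K$ a decreasing $G$-martingale such that $K_0=0$ and $K_T\in L_G^2$.

\begin{theorem}[\cite{HJPSa,HJPSb}]\label{lip}
Let $g$ be Lipschitz in $(y,z)$. Let $\xi\in L_G^\beta$ and $g(\cdot,y,z)\in M_G^\beta$ for all $(y,z)$, where $\beta>2$. Then \eqref{gbsde} has a unique solution, and $Y$ is nondecreasing in $(\xi,g)$.
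\end{theorem}

\section{Stochastic recursive optimal control problem}

\subsection{State equations}
Let $U$ be a compact subset of a Euclidean space. As in \cite{HJ,Tang}, $\mathcal U^t[t,T]$ denotes the $U$-valued processes in $M_G^2(t,T)$ that are built from the increments of $B$ after time $t$. For such a control $u$, consider
\begin{align}
X_s&=x+\int_t^sb(r,X_r,u_r)\,dr+\int_t^s\sigma(r,X_r,u_r)\,dB_r\in\R^n,\notag\\
Y_s&=\Phi(X_T)+\int_s^Tf(r,X_r,Y_r,Z_r,u_r)\,dr-\int_s^TZ_r\,dB_r-(K_T-K_s).\label{cost}
\end{align}
We use the following assumptions.
\begin{enumerate}
\item[{\bf(A1)}] $b$ and $\sigma$ are bounded, continuous, and Lipschitz in $(x,u)$ uniformly in $t$.
\item[{\bf(A2)}] $\sigma\sigma^T$ is uniformly positive definite.
\item[{\bf(B1)}] $\Phi$ is bounded and Lipschitz. The function $f$ is continuous and $f(\cdot,\cdot,0,0,\cdot)$ is bounded. It is Lipschitz in $(x,z)$ and uniformly continuous in $(y,u)$, uniformly in the other variables.
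\item[{\bf(B2)}] There are $\mu\ge0$, $q>2$ and nonnegative $k_+,k_-\in L^q(\R)$, with compact supports $S_+,S_-$, such that
\[
f(t,x,y',z,u)-f(t,x,y,z,u)\le\int_y^{y'}(\mu+k_++k_-),\qquad y<y'.
\]
\item[{\bf(B3)}] There is $c>0$ such that $\pm f(t,x,y,0,u)\ge c$ whenever $\operatorname{dist}(y,S_\pm)\le c$.
\end{enumerate}

\begin{remark}
For $k_\pm=0$, {\bf(B2)} is monotonicity and {\bf(B3)} is void. The aggregator $(y^+)^\alpha-1$ with $1/2<\alpha<1$ satisfies {\bf(B2)}-{\bf(B3)} but no one-sided Osgood condition. The sign condition cannot be dropped: $f=(y^+)^\alpha$ and $\Phi=0$ give two solutions that do not depend on $x$.
\end{remark}

\subsection{Problem formulation}
The HJB equation of the problem is
\begin{equation}\label{hjb}
\partial_tV+H(t,x,V,DV,D^2V)=0\ \text{ in }(0,T)\times\R^n,\qquad V(T,\cdot)=\Phi,
\end{equation}
where
\[
H(t,x,y,p,A)=\inf_{u\in U}\big\{G(\sigma^TA\sigma)+\ell(t,x,y,p,u)\big\},\qquad \ell=b\cdot p+f(t,x,y,\sigma^Tp,u).
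\]
Viscosity sub- and supersolutions are continuous functions and are understood as in \cite{CIL}. With $\varsigma=\sigma\gamma^{1/2}/\sqrt2$ and $a=\varsigma\varsigma^T$, we have $H=\inf_u\sup_\gamma\{\tr(aA)+\ell\}$. By {\bf(A1)}-{\bf(A2)}, $\lambda I\le a\le\Lambda I$ for some $\lambda,\Lambda>0$.

\begin{theorem}[\cite{HJ,BL}]\label{known}
Assume {\bf(A1)} and {\bf(B1)}, and let $f$ be Lipschitz in $(y,u)$. Then $Y_t$ is deterministic for $u\in\mathcal U^t[t,T]$, and $\inf_{u\in\mathcal U^t[t,T]}Y_t$ is a viscosity solution of \eqref{hjb}. Among functions of polynomial growth, every subsolution lies below every supersolution.
\end{theorem}

For a general $f$ we use the approximations of Lepeltier and San Martin \cite{LSM}. For large $j$ put
\begin{align*}
f_j^-(t,x,y,z,u)&=\inf_{y',u'}\big\{f(t,x,y',z,u')+j|y-y'|+j|u-u'|\big\},\\
f_j^+(t,x,y,z,u)&=\sup_{y',u'}\big\{f(t,x,y',z,u')-j|y-y'|-j|u-u'|\big\}.
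\end{align*}
These generators are Lipschitz in $(x,y,z,u)$. By {\bf(B1)}, $f_j^-\uparrow f$, $f_j^+\downarrow f$ and $\eps_j:=\sup(f_j^+-f_j^-)\to0$. Let $Y^{j,\pm}$ and $V_j^\pm$ be the corresponding cost processes and value functions. The \emph{lower and upper costs} of a control are the monotone limits
\[
J^\pm(t,x,u)=\lim_{j\to\infty}Y_t^{j,\pm}.
\]
Every solution of \eqref{cost} satisfies
\begin{equation}\label{between}
Y^{j,-}\le Y\le Y^{j,+},\qquad\text{and hence}\qquad J^-\le Y_t\le J^+.
\end{equation}
Indeed, it solves the equation with the Lipschitz generator $f_j^\pm$ plus the bounded process $(f-f_j^\pm)(r,X_r,Y_r,Z_r,u_r)$, which has a sign, so Theorem \ref{lip} applies.

We do not claim that \eqref{cost} is well posed for each control. We show that the value is the same for every choice of cost between $J^-$ and $J^+$. The backward semigroups $\mathbb G^{\pm,t,x,u}_{t,s}[\psi(X_s)]$ are defined like $J^\pm$, with horizon $s$ and terminal function $\psi$.

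\section{The viscosity solution of HJB equation}

\begin{theorem}\label{main}
Assume {\bf(A1)}-{\bf(A2)} and {\bf(B1)}-{\bf(B3)}.
\begin{enumerate}
\item[(i)] Equation \eqref{hjb} has a unique bounded viscosity solution $V$. It is Lipschitz in $x$, and it lies above every bounded subsolution and below every bounded supersolution. Moreover $|V_j^\pm-V|\le C\eps_j$.
\item[(ii)] For either choice of sign and for $t\le s\le T$,
\[
V(t,x)=\inf_{u\in\mathcal U^t[t,T]}J^\pm(t,x,u)=\inf_{u\in\mathcal U^t[t,s]}\mathbb G^{\pm,t,x,u}_{t,s}[V(s,X_s)].
\]
\item[(iii)] If $U$ is a single point, then the $G$-BSDE \eqref{cost} has a unique solution, and $Y_s=V(s,X_s)$.
\end{enumerate}
\end{theorem}

The theorem rests on the following estimate.

\begin{proposition}\label{key}
Under the same assumptions, let $v,w$ be uniformly continuous on $[0,T]\times\R^n$ with $|v|,|w|\le N$, and let $w$ be $P$-Lipschitz in $x$. Suppose that, for some $\eps>0$ and in the viscosity sense,
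\[
\partial_tv+H(t,x,v,Dv,D^2v)\ge-\eps,\qquad\partial_tw+H(t,x,w,Dw,D^2w)\le\eps,
\]
and that $v(T,\cdot)\le w(T,\cdot)+\eps$. Then $v\le w+C\eps$, where $C$ depends only on $N$, $P$, $T$ and the coefficients.
\end{proposition}

\begin{proof}
We find $\mu_*$, $C_1\ge1$ and $\eps_0$, depending on the same quantities, such that $v\le w+C_1\eps$ for $T-t\le1/\mu_*$ whenever $\eps\le\eps_0$. A fixed number of repetitions then proves the claim for small $\eps$. For the remaining $\eps$ it follows from $v-w\le2N$.

\medskip\noindent{\bf Step 1. The test function.}
Put $m=(2q-2)/(q-2)$. Then $m>2$ and $(2m-2)(1-1/q)=m$. Fix $A_0$ such that $A_0+r^m\ge3+Pr$ for all $r\ge0$, and set
\[
\lambda_1=\frac{\lambda m^2}{9},\quad\Lambda_1=81\Lambda m^2,\quad\nu=\frac{2\Lambda_1}{c},\quad\Theta=\frac{\nu}{\lambda_1},\quad C_1=1+e\Big(A_0+1+\big(\tfrac{3P}{m}\big)^{\frac m{m-1}}\Big).
\]
Take $0\le\varrho\in C_c^\infty(\R)$ with $\varrho\ge1$ on $[-C_1,0]$, and let $\varrho_\eps=\eps^{-1}\varrho(\cdot/\eps)$. For a level $M$ to be chosen, define
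\[
\kappa_\pm=(k_\pm\mathbf 1_{\{k_\pm>M\}})*\varrho_\eps,\qquad\kappa=\kappa_++\kappa_-.
\]
These functions are smooth and bounded by $C\eps^{-1/q}$. For small $\eps$, $\kappa_\pm$ is supported within distance $c/2$ of $S_\pm$. Their $L^1$ and $L^q$ norms are at most a number $\delta_M$ that does not depend on $\eps$ and tends to $0$ as $M\to\infty$. By {\bf(B2)},
\begin{equation}\label{incr}
\ell(t,x,y',p,u)-\ell(t,x,y,p,u)\le\eps\big(C_1(\mu+2M)+\kappa(y)\big)\qquad\text{if }0\le y'-y\le C_1\eps.
\end{equation}

Let $\mathcal K_\pm(y)=\int_{-\infty}^y\kappa_\pm$. For $s\ge0$ define $\Psi=\Psi^++\Psi^-$ and $\bar\kappa_\pm$ by
\[
\Psi^\pm(y,s)=\pm\Theta\int_0^\infty\mathcal K_\pm(y\pm\nu s\tau)e^{-\tau}d\tau,\qquad\bar\kappa_\pm(y,s)=\int_0^\infty\kappa_\pm(y\pm\nu s\tau)e^{-\tau}d\tau.
\]
Differentiation and an integration by parts in $\tau$ give
\begin{equation}\label{ode}
\Psi^\pm_y=\pm\Theta\bar\kappa_\pm,\qquad\nu s\,\Psi^\pm_{yy}=\Theta(\bar\kappa_\pm-\kappa_\pm).
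\end{equation}
In the same way, each of $\Psi_y$, $s\Psi_{ys}$, $\Psi_s$ and $s\Psi_{ss}$ is a sum of integrals of $\kappa_\pm(y\pm\nu s\tau)$ against a fixed polynomial times $e^{-\tau}$. By H\"older's inequality, with $C_2$ independent of $M$ and $\eps$,
\begin{equation}\label{psibounds}
|\Psi|\le C_2\delta_M,\qquad|\Psi_y|+|s\Psi_{ys}|+|\Psi_s|+|s\Psi_{ss}|\le C_2\delta_Ms^{-1/q}.
\end{equation}
Fix $M$ so large that $C_2\delta_M\le1/4$. From now on, $C$ denotes constants that do not depend on $\eps$ or $\mu_*$.

For $T-t\le1/\mu_*$ and $h\in\R^n$, define the $C^2$ function
\[
\phi(t,y,h)=\eps e^{\mu_*(T-t)}\big(A_0+\Psi(y,s)+|\eta|^m\big),\qquad\eta=h/\eps,\quad s=|\eta|^{2m-2}.
\]
We have $\phi\ge\eps(2+P|\eta|)$. Also $|\phi_y|\le C\eps^{1-1/q}\le1/2$ for small $\eps$. For $h\ne0$,
\[
\phi_h=e^{\mu_*(T-t)}\big(m|\eta|^m+(2m-2)s\Psi_s\big)\frac{\eta}{|\eta|^2},\qquad|s\Psi_s|\le\tfrac14s^{1-1/q}=\tfrac14|\eta|^m.
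\]
Hence the vector $p=\phi_h/(1+\phi_y)$ satisfies, for every $h$,
\begin{equation}\label{size}
\tfrac m3\sqrt s\le|p|\le9m\sqrt s.
\end{equation}

\medskip\noindent{\bf Step 2. A differential inequality.}
We claim that if $|y|\le N$, $|p|\le P$ and \eqref{size} holds, then for all $t,x,u,\gamma$,
\begin{equation}\label{super}
(ap\cdot p)\,\Psi_{yy}-\ell(t,x,y,p,u)\,\Psi_y\le C-\kappa(y).
\end{equation}
We have $\lambda_1s\le ap\cdot p\le\Lambda_1s$. By \eqref{ode}, the contribution of $\Psi^\pm$ is therefore at most
\[
\Theta\big(\tfrac c2\mp\ell\big)\bar\kappa_\pm-\kappa_\pm(y).
\]
Let $L>0$ be a Lipschitz constant of $\ell$ in $p$. There are three cases.
\begin{itemize}
\item If $\operatorname{dist}(y,S_\pm)\le c$ and $L|p|\le c/2$, the first term is nonpositive by {\bf(B3)}.
\item If $L|p|>c/2$, then $s\ge1/C$, and $\bar\kappa_\pm\le\|\kappa_\pm\|_1/(\nu s)\le C$.
\item If $\operatorname{dist}(y,S_\pm)>c$, then $\bar\kappa_\pm\le\|\kappa_\pm\|_1\sup_{r>0}r^{-1}e^{-c/(2r)}\le C$.
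\end{itemize}
Since $|\ell|\le C$, this proves \eqref{super}.

\medskip\noindent{\bf Step 3. Doubling the variables.}
Let
\[
\mathcal M(t)=\sup_{x,x'}\big\{v(t,x)-w(t,x')-\phi(t,w(t,x'),x-x')\big\}.
\]
This function is continuous, and $\mathcal M(T)\le-\eps$. It suffices to show that $\mathcal M\le0$ for $T-t\le1/\mu_*$, since $x=x'$ then gives $v\le w+C_1\eps$.

Suppose not. By continuity there is $t_0\ge\max(0,T-1/\mu_*)$ such that $0<\sup_{(t_0,T]}\mathcal M\le\eps$. Subtract $\beta\sqrt{1+|x|^2}+\beta/(t-t_0)$ from the expression in braces. For small $\beta>0$ the result has a positive maximum at a point $(\hat t,\hat x,\hat x')$ with $t_0<\hat t<T$. Write
\[
\hat v=v(\hat t,\hat x),\qquad y=w(\hat t,\hat x'),\qquad h=\hat x-\hat x',
\]
and evaluate $\phi$, its derivatives and $p$ at $(\hat t,y,h)$. The vector $p$ is a subgradient of $w(\hat t,\cdot)$ at $\hat x'$, so $|p|\le P$. By \eqref{size}, $\sqrt s\le3P/m$. Consequently
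\begin{equation}\label{gap}
|h|\le C\eps,\qquad0<\hat v-y\le\phi+\eps\le C_1\eps.
\end{equation}

We next separate the variables $y$ and $h$. If $h\ne0$, put
\[
\chi(y')=(1+\phi_y)(y'-y)+\tfrac12\Big(\phi_{yy}+\frac{2\eps}{s}\Big)(y'-y)^2,\qquad R=|\phi_{hh}|+\frac s\eps|\phi_{yh}|^2+\frac\eps{|h|^2}.
\]
By Taylor's formula and Young's inequality, for $(t,y',h')$ near $(\hat t,y,h)$ and some $C'$,
\begin{equation}\label{taylor}
y'+\phi(t,y',h')\le y+\phi+\phi_t(t-\hat t)+C'(t-\hat t)^2+\chi(y')+\phi_h\cdot(h'-h)+\tfrac R2|h'-h|^2.
\end{equation}
By \eqref{psibounds} we have $|h|^2|\phi_{hh}|\le C\eps$ and $|h||\phi_{yh}|\le C\eps s^{-1/q}$. Since $q>2$ and $s\le C$, it follows that
\begin{equation}\label{errors}
R|h|^2\le C\eps,\qquad|\phi_y||p|\le C\eps s^{\frac12-\frac1q}\le C\eps,\qquad|\chi''-\phi_{yy}|\,|p|^2\le C\eps.
\end{equation}
If $h=0$, then $p=0$. In that case \eqref{taylor} holds with $\chi''$ and $R$ large enough, and the three quantities in \eqref{errors} vanish.

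\medskip\noindent{\bf Step 4. The contradiction.}
The function $\chi$ is increasing near $y$, with $\chi'=\chi'(y)=1+\phi_y$. By \eqref{taylor} we may apply the parabolic theorem of sums \cite[Theorem 8.3]{CIL} to $v$ and $\chi(w)$. It gives a limiting superjet $(b_1,\phi_h+O(\beta),\mathsf X)$ of $v$ and a limiting subjet $(b_2,\phi_h,\mathsf Y)$ of $\chi(w)$ such that
\[
b_1-b_2\le\phi_t,\qquad\mathsf X\xi\cdot\xi-\mathsf Y\xi'\cdot\xi'\le3R|\xi-\xi'|^2+C\beta|\xi|^2\quad\text{for all }\xi,\xi'.
\]
The corresponding subjet of $w$ is $\big(b_2/\chi',\,p,\,(\mathsf Y-\chi''p\otimes p)/\chi'\big)$. Multiply the inequality for $w$ by $\chi'\le3/2$ and subtract it from the inequality for $v$. Omitting the arguments $\hat t$, $u$ and $\gamma$, we get
\[
-3\eps-C\beta\le\phi_t+\sup_{u,\gamma}\Big\{3R|\varsigma(\hat x)-\varsigma(\hat x')|^2+\chi''\,a(\hat x')p\cdot p+\ell(\hat x,\hat v,\chi'p)-\chi'\ell(\hat x',y,p)\Big\}.
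\]
By \eqref{incr}, \eqref{gap} and \eqref{errors}, the expression in braces is at most
\[
C\eps+\eps\kappa(y)+\phi_{yy}\,a(\hat x')p\cdot p-\phi_y\,\ell(\hat x',y,p).
\]
By \eqref{super} and $1\le e^{\mu_*(T-\hat t)}\le e$, this is at most $C\eps$. Finally, $\phi_t=-\mu_*\phi\le-\mu_*\eps$. Letting $\beta\to0$ gives $\mu_*\le C$, which is false once $\mu_*$ is chosen large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) By Lemma \ref{A1}, the functions $V_j^\pm$ are bounded, Lipschitz in $x$ and H\"older in $t$, uniformly in $j$. Apply Proposition \ref{key} with $v=V_j^+$, $w=V_j^-$ and any $\eps>\eps_j$. It gives
\[
0\le V_j^+-V_j^-\le C\eps_j.
\]
The two monotone sequences therefore converge uniformly to the same function $V$. It is Lipschitz in $x$, and it solves \eqref{hjb} by the stability of viscosity solutions. A bounded subsolution for $f$ is a subsolution for $f_j^+$, so it lies below $V_j^+$ by Theorem \ref{known}, and hence below $V$. Supersolutions are treated in the same way with $f_j^-$.

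(ii) The first equality follows from $V_j^-\le\inf_uJ^-\le\inf_uJ^+\le V_j^+$. The function $V(s,\cdot)$ is bounded and Lipschitz, and $V$ is the unique bounded solution on $[0,s]$ with this terminal value. The first equality, applied with horizon $s$, gives the second.

(iii) The nonlinear Feynman-Kac formula \cite{HJPSb} gives $Y_s^{j,\pm}=V_j^\pm(s,X_s)$. By \eqref{between}, every solution has $Y_s=V(s,X_s)$, and this determines $Z$ and $K$.

For existence, let $(Y^j,Z^j,K^j)$ be the solution for $f_j^+$. The processes $Y^j$ are uniformly bounded, and the generators along them are bounded by $C(1+|Z^j|)$. It\^o's formula for $|Y^j|^2$, together with the equation, bounds $Z^j$ in $H_G^2$ and $K_T^j$ in $L_G^2$. It\^o's formula for $|Y^i-Y^j|^2$ then yields
\[
\widehat{\mathbb E}\Big[\int_t^T|Z^i_r-Z^j_r|^2dr\Big]\le C\sup|V_i^+-V_j^+|.
\]
So $(Y^j,Z^j)$ converges. The generators converge in $M_G^2$ by {\bf(B1)}. Hence $K^j$ converges to a decreasing $G$-martingale, and the limit solves \eqref{cost}.
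\end{proof}

\section{H\"older aggregators}

In this section $G$ is linear, there is no control, and the equation is
\begin{equation}\label{heat}
\partial_tv+\Delta v+f(v)=0\ \text{ in }[0,T)\times\R^n,\qquad v(T,\cdot)=\Phi.
\end{equation}
A solution is a bounded measurable function with
\[
v(t)=e^{(T-t)\Delta}\Phi+\int_t^Te^{(s-t)\Delta}f(v(s))\,ds.
\]
For continuous $\Phi$ this class contains all bounded classical solutions.

\begin{theorem}\label{holder}
Let $f:\R\to\R$ have linear growth and be locally $\alpha$-H\"older for some $\alpha>1/2$. Suppose that every zero of $f$ has a neighbourhood on which \eqref{mono} holds for some $\mu$. Then \eqref{heat} has a unique solution for every bounded measurable $\Phi$. The map $\Phi\mapsto v$ is Lipschitz for the supremum norm on bounded sets.
\end{theorem}

We may assume $\alpha<1$. For $z_0=(t_0,x_0)$ write $Q_r(z_0)=\{|t-t_0|<r^2,\ |x-x_0|<r\}$. Distances and H\"older norms in $(t,x)$ are parabolic, and in the order $|\mathbf i|$ of a derivative $\partial^{\mathbf i}$ each $\partial_t$ counts twice. A \emph{bump} on $Q_r$ is a function $\varphi\in C_c^\infty(Q_r)$ with $|\partial^{\mathbf i}\varphi|\le C_{\mathbf i}r^{-|\mathbf i|}$ for all $\mathbf i$. We use freely the interior gradient and Schauder estimates for the heat equation \cite{Lieb}.

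\begin{proposition}\label{besov}
Let $\delta=(2\alpha-1)/8$. Let $F$ and $g$ be smooth functions with $C^\alpha(\R)$ norms at most $L$, such that $|F|\ge c$ within distance $c$ of the support of $g$. Let $r\le1$, and let $v$ be a classical solution of $\partial_tv+\Delta v+F(v)=0$ in $Q_{2r}$ with $|v|\le L$. Then, for every bump $\varphi$ on $Q_r$,
\[
\Big|\int g'(v)\varphi\Big|\le Cr^{2\delta-1}|Q_r|,
\]
where $C$ depends only on $n$, $\alpha$, $L$, $c$ and the constants $C_{\mathbf i}$.
\end{proposition}

\begin{proof}
Fix an integer $N\ge2/\delta$. Take $\varrho\in C_c^\infty(-1,1)$ with integral $1$ and with vanishing moments of orders $1,\dots,N$. For a small fixed $\eps_0$, write
\[
g'=g'*\varrho_{\eps_0}+\sum_{\eps=2^{-i}\eps_0,\ i\ge0}g_\eps,\qquad g_\eps=g'*(\varrho_{\eps/2}-\varrho_\eps).
\]
The first term is bounded by $C$. The function $g_\eps$ is supported within distance $\eps$ of the support of $g$, and
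\[
|g_\eps|\le C\eps^{\alpha-1},\qquad|g_\eps'|\le C\eps^{\alpha-2}.
\]
By the moment conditions, it has successive antiderivatives of orders $j\le N$ that are bounded by $C\eps^{\alpha-1+j}$. We shall prove
\begin{equation}\label{piece}
\Big|\int g_\eps(v)\varphi\Big|\le C\eps^\delta r^{-1}|Q_r|.
\end{equation}
The proposition follows by summing \eqref{piece} over $\eps\le r^2$ and the trivial bound $C\eps^{\alpha-1}|Q_r|$ over $\eps>r^2$.

Put $K=\eps^{-\delta}$ and $\omega=K\eps$. If $r\le K^3\sqrt\eps$, the trivial bound gives \eqref{piece}, because $\alpha-\frac12=4\delta$. So assume $r>K^3\sqrt\eps$ and put $r_1=r/K^2$. Then $r_1\ge\sqrt{K\omega}$.

\medskip\noindent{\bf Step 1. Approximation by a polynomial.}
Split $\varphi$ into bumps on cylinders $Q'=Q_{r_1}(z')$ with bounded overlap. Fix one of them, $\varphi'$, on whose cylinder $g_\eps(v)$ does not vanish identically. At some point of $Q'$ the function $F(v)$ takes a value $F_0$ with $|F_0|\ge c$.

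The function $v$ is $(C/r)$-Lipschitz on $Q_{3r/2}$. Hence $F(v)-F_0$ has scaled $C^\alpha$ norm at most $CK^{-\alpha}$ on $Q_{r/K}(z')$. Let $h$ solve $\partial_th+\Delta h+F_0=0$ in this cylinder, with the parabolic boundary values of $v$. On the cylinder of half the radius,
\[
|D^2(v-h)|+|\partial_t(v-h)|\le CK^{-\alpha},\qquad|\partial^{\mathbf i}h|\le C(r/K)^{-|\mathbf i|}\quad(|\mathbf i|\le N+2).
\]
Let $\Pi$ be the Taylor polynomial of $h$ at $z'$ of parabolic degree $N$. On $Q_{4r_1}(z')$ the derivatives of order $2$ of $h-\Pi$ are at most $Cr_1^{-2}K^{-N-1}\le CK^{-1}$. Thus, on $Q_{4r_1}(z')$,
\begin{equation}\label{poly}
|D^2(v-\Pi)|+|\partial_t(v-\Pi)|\le CK^{-\alpha},\qquad|\partial_t\Pi+\Delta\Pi|\ge c/2.
\end{equation}

\medskip\noindent{\bf Step 2. Adapted cylinders.}
For $z\in Q_{3r_1}(z')$, let $l(z)$ be the largest $l$ such that
\begin{equation}\label{scale}
l\,|Dv(z)|\le\omega\qquad\text{and}\qquad l^{|\mathbf i|}|\partial^{\mathbf i}\Pi(z)|\le\omega\quad\text{for all }|\mathbf i|\ge2.
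\end{equation}
By \eqref{poly}, $l\le C\sqrt\omega$, which is much smaller than $r_1$. Let $z\in Q_{2r_1}(z')$ and $l=l(z)$. On $Q_{2l}(z)$, Taylor's formula gives $|\partial^{\mathbf i}\Pi|\le C\omega l^{-|\mathbf i|}$ for $|\mathbf i|\ge2$. Together with \eqref{poly}, this yields successively, on the same cylinder,
\[
|D^2v|+|\partial_tv|\le C\omega l^{-2},\qquad\operatorname{osc}v\le C\omega,\qquad|Dv|\le C\omega l^{-1}.
\]
The last bound follows from the first two by interpolation. Hence $l(\cdot)\ge l(z)/C_0$ on $Q_{2l}(z)$ for some constant $C_0\ge1$. Exchanging the roles of the two points shows that $l(\cdot)$ is comparable with $l(z)$ on $Q_{l/C_0}(z)$.

A Vitali covering now splits $\varphi'$ into bumps $\varphi_i$ on cylinders $Q_i=Q_{l_i/C_0}(z_i)$, where $l_i=l(z_i)$. These cylinders have bounded overlap and total volume at most $C|Q'|$.

\medskip\noindent{\bf Step 3. Non-stationary phase.}
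Let $h_i$ solve $\partial_th_i+\Delta h_i+F(v(z_i))=0$ in $Q_{2l_i}(z_i)$, with the parabolic boundary values of $v$. There $F(v)-F(v(z_i))$ has scaled $C^\alpha$ norm at most $C\omega^\alpha$, and $l_i^2\le C\omega$. So, on $Q_i$,
\begin{gather}
|v-h_i|+l_i|D(v-h_i)|+l_i^2|\partial_t(v-h_i)|\le C\omega^{1+\alpha},\label{close}\\
|\partial^{\mathbf i}h_i|\le C_{\mathbf i}'\,\omega\,l_i^{-|\mathbf i|}\qquad(|\mathbf i|\ge1).\notag
\end{gather}
In particular,
\begin{equation}\label{replace}
|g_\eps(v)-g_\eps(h_i)|\le C\eps^{\alpha-2}\omega^{1+\alpha}\le CK^2\eps^{2\alpha-1}\le C\eps^\delta.
\end{equation}

Rescale $Q_i$ by the factor $l_i$. Then $\vartheta=h_i/\omega$ has bounded derivatives of every positive order. Let $\nabla$ be the space-time gradient in the new variables. A smooth cutoff in $K^{1/4}\nabla\vartheta$ splits $\varphi_i$ into a part supported in $\{|\nabla\vartheta|\le2K^{-1/4}\}$ and a part supported in $\{|\nabla\vartheta|\ge K^{-1/4}\}$.

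For the second part, integrate by parts $N$ times along the field $\nabla\vartheta/|\nabla\vartheta|^2$. Each passage to an antiderivative of $g_\eps$ gains a factor $\eps/\omega=K^{-1}$. The field costs $K^{1/4}$, and so does each derivative falling on the field or on the cutoff. Each step therefore gains $K^{-1/2}$, and this part contributes at most $C\eps^{\alpha-1}K^{-N/2}|Q_i|\le C\eps^\delta|Q_i|$.

On the support of the first part, \eqref{close} and \eqref{poly} give
\[
l\,|Dv|+l^2|\partial_t\Pi|\le C\omega\big(K^{-1/4}+\omega^\alpha+K^{-\alpha}\big)<\omega
\]
if $\eps_0$ is small. So this support lies in the set $\mathcal B$ of points of $Q'$ at which equality holds in \eqref{scale} for some $\mathbf i$ with $|\mathbf i|\ge2$ and $\partial^{\mathbf i}\ne\partial_t$. With \eqref{replace}, we obtain
\begin{equation}\label{almost}
\Big|\int g_\eps(v)\varphi'\Big|\le C\eps^\delta|Q'|+C\eps^{\alpha-1}|\mathcal B|.
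\end{equation}

\medskip\noindent{\bf Step 4. The stationary set.}
We show that $|\mathcal B|\le C\sqrt\omega\,r_1^{-1}|Q'|$, by considering each $\mathbf i$ separately.

Let $|\mathbf i|\ge3$ and $\partial^{\mathbf i}=\partial_{x_j}\partial^{\mathbf i'}$. Then $\mathcal R=\partial^{\mathbf i'}\Pi$ satisfies $|\mathcal R|\le l\,|\partial_{x_j}\mathcal R|\ne0$ at the points in question. On a line in the direction $x_j$, such a point lies within distance $Nl\le C\sqrt\omega$ of one of the at most $N$ complex roots of $\mathcal R$. So these points have measure at most $C\sqrt\omega$ on each line. If $\partial^{\mathbf i}=\partial_t^j$ with $j\ge2$, the same argument on lines in the time direction gives the fraction $C\omega/r_1^2$ of $|Q'|$, which is smaller.

Let $\partial^{\mathbf i}=\partial_{x_i}\partial_{x_j}$. At the points in question, $|\partial^{\mathbf i}\Pi|=\omega/l^2\ge1/C$ and $|\partial_{x_j}v|\le(\omega|\partial^{\mathbf i}\Pi|)^{1/2}$. On a line in the direction $x_i$, the set $\{2^k\le|\partial^{\mathbf i}\Pi|<2^{k+1}\}$ is a union of a bounded number of intervals. By \eqref{poly}, $\partial_{x_j}v$ is monotone on each of them, with slope at least $2^{k-1}$ in absolute value. So the points in question occupy measure at most $C\sqrt\omega\,2^{-k/2}$ in this set. Summing over $2^k\ge1/(2C)$ proves the claim.

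The last term of \eqref{almost} is thus at most
\[
C\eps^{\alpha-1/2}K^{5/2}r^{-1}|Q'|\le C\eps^\delta r^{-1}|Q'|.
\]
Summing over $Q'$ gives \eqref{piece}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{holder}]
By linear growth and Gronwall's inequality, all solutions considered below are bounded by a constant $N_0$. We may therefore make $f$ constant on each side of $[-N_0-2,N_0+2]$.

Let $O$ be the open set on which $f$ is locally one-sided Lipschitz. It contains the zeros of $f$. Choose a smooth cutoff $\ze'$ with values in $[0,1]$ and compact support in $\{f\ne0\}$, equal to $1$ near $[-N_0-1,N_0+1]\setminus O$. Then $(1-\zeta)f$ is one-sided Lipschitz on $[-N_0-1,N_0+1]$, where we write $\zeta$ for this cutoff.

Let $f_\eta$ and $g$ be the mollifications of $f$ and $\zeta f$ by a nonnegative kernel of width $\eta$. For small $|\theta|$, let $v^\theta$ solve \eqref{heat} with nonlinearity $F=f_\eta+\theta$ and terminal value $\Phi+\theta$. For small $\eta$ and $\theta$, the pair $(F,g)$ satisfies the assumptions of Proposition \ref{besov} with uniform constants, and $F'\le C+g'$ on $[-N_0,N_0]$. We claim that
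\begin{equation}\label{first}
\Big\|\int_s^te^{(\tau-s)\Delta}g'(v^\theta(\tau))\,d\tau\Big\|_\infty\le C(t-s)^{\frac12+\delta},\qquad0\le s<t\le T.
\end{equation}

Take a smooth Whitney partition of unity on $(s,t)$. For each dyadic $r\le\min(1,\sqrt{t-s})$ it has boundedly many pieces, of length at most $r^2$ and at distance at least $8r^2$ from both endpoints. Cut each piece in space at scale $r$. On each resulting cylinder, the heat kernel times the cutoffs is a multiple of a bump. By the Gaussian bounds for the derivatives of the kernel, these multiples times $|Q_r|$ have sum at most $Cr^2$ for each $r$. By Proposition \ref{besov}, scale $r$ contributes at most $Cr^{1+2\delta}$. Summing over $r$ gives \eqref{first}.

Let $X$ be the diffusion with generator $\Delta$ started from $(t,x)$, and let $A_s=\int_t^sg'(v^\theta(\tau,X_\tau))\,d\tau$. The Feynman-Kac formula for the linearized equation gives
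\[
0\le\partial_\theta v^\theta(t,x)\le C\,E\Big[e^{A_T}+\int_t^Te^{A_s}ds\Big].
\]
By \eqref{first}, the Markov property and Lemma \ref{A2}, the right side is bounded uniformly in $\eta$ and $\theta$. Hence $v^\theta-v^{-\theta}\le C\theta$ for small $\theta>0$.

By comparison for Lipschitz nonlinearities, any solution whose data differ from $(f_\eta,\Phi)$ by at most $\theta$ lies between $v^{-\theta}$ and $v^\theta$. Since $f_\eta\to f$ uniformly, this proves uniqueness and the Lipschitz dependence on $\Phi$. It also shows that the functions $v^0$ converge uniformly as $\eta\to0$, which proves existence.
\end{proof}

\section{Sharpness of the exponents}

Let $n=d$, $b=0$ and $\sigma=I$, with no control. The function $G$ is arbitrary and may be linear.

\begin{theorem}\label{counter}
Let $0<\alpha\le1/2$ and $f(y)=(y^+)^\alpha-\beta y-\rho$, where $\beta\ge0$ and $\rho>0$. If $\beta>0$, assume that $\rho$ is sufficiently small. The equation $y'=f(y)$ has a unique solution for every initial value. Nevertheless, there is a periodic $\Phi\in C^2$ for which
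\[
\partial_tV+G(D^2V)+f(V)=0,\qquad V(T,\cdot)=\Phi
\]
has two bounded viscosity solutions that differ at every point with $t<T$.
\end{theorem}

\begin{proof}
The function $f$ is smooth away from $0$, and $f(0)\ne0$. Separation of variables near $0$ gives the first assertion.

We use functions of the first coordinate only, which we call $x$. Then $G(D^2V)=G_1(V_{xx})$, where $G_1(r)=\Lambda r^+-\lambda r^-$ for some $0<\lambda\le\Lambda$.

\medskip\noindent{\bf Step 1. A stationary solution.}
Put $\mathcal E(y)=\int_0^y(f^-/\Lambda-f^+/\lambda)$, so that $\mathcal E'(0)>0$. Since $f$ is concave on $[0,\infty)$, it is positive there exactly on an interval. If $\beta=0$ or $\rho$ is small, $\mathcal E$ becomes negative on that interval. So $\mathcal E$ has a first positive zero $y_1$, and $\mathcal E'(y_1)<0$.

The relation $(\Phi')^2=2\mathcal E(\Phi)$ with $\Phi(0)=0$ therefore defines an even $C^2$ function, of some period $2x_*$, which oscillates between $0$ and $y_1$. It satisfies $\Phi''=\mathcal E'(\Phi)$, that is, $G_1(\Phi'')+f(\Phi)=0$. Thus $V=\Phi$ is one solution. Note that $0\le\Phi(x)\le Cx^2$.

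\medskip\noindent{\bf Step 2. A larger subsolution.}
Since $\alpha\le1/2$, there is $c_0>0$ such that, for $0<w\le r^2\le1$ and $|x|\le x_*$,
\begin{equation}\label{coulomb}
f(\Phi+w)-f(\Phi)\ge\alpha w(\Phi+w)^{\alpha-1}-\beta w\ge w\Big(\frac{c_0}{|x|+r}-\beta\Big).
\end{equation}
For a large constant $A\ge T$, put $\mathcal L=A/(T-t)$ and $r=e^{-\mathcal L}$. For $|x|\le x_*$ define
\[
w(t,x)=r^2e^{-\vartheta(t,x)},\qquad\vartheta(t,x)=\frac{c_0}{2\Lambda}\int_0^{|x|}\log\Big(1+\frac\xi r\Big)d\xi.
\]
We have $w_{xx}=(\vartheta_x^2-\vartheta_{xx})w$ and $\Lambda\vartheta_{xx}=c_0/(2|x|+2r)$. By \eqref{coulomb},
\[
G_1(\Phi''+w_{xx})+f(\Phi+w)\ge w\Big(\lambda\vartheta_x^2+\frac{c_0}{2(|x|+r)}-\beta\Big)\ge w\,(c_1\mathcal L^2-\beta),
\]
where $c_1>0$ does not depend on $A$. For the last inequality, use $\log(1+|x|/r)\ge\mathcal L/2$ if $|x|\ge\sqrt r$, and $(|x|+r)^{-1}\ge\frac12e^{\mathcal L/2}$ otherwise.

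On the other hand,
\[
|\partial_t\log w|\le\Big(2+\frac{c_0x_*}{2\Lambda}\Big)\partial_t\mathcal L=\Big(2+\frac{c_0x_*}{2\Lambda}\Big)\frac{\mathcal L^2}A.
\]
Since $\mathcal L\ge A/T$, the function $\Phi+w$ is a classical subsolution in $|x|<x_*$ when $A$ is large. Extend $w$ periodically. At $x=\pm x_*$ it has a convex corner, where no smooth function can touch from above. Also $w\to0$ uniformly as $t\to T$. So $\Phi+w$ is a bounded viscosity subsolution with terminal value $\Phi$.

\medskip\noindent{\bf Step 3. A second solution.}
By Theorem \ref{known}, $\Phi+w\le V_j^+$ for all $j$. By Lemma \ref{A1}, which does not use {\bf(B2)}-{\bf(B3)}, the decreasing sequence $V_j^+$ converges locally uniformly. Its limit is a bounded viscosity solution, and it is at least $\Phi+w>\Phi$ for $t<T$.
\end{proof}

\begin{remark}
For $G(A)=\tr A$, both solutions are classical by Schauder theory. So Theorem \ref{holder} is false for every $\alpha\le1/2$. The aggregator $\sqrt{y^+}-1$ also satisfies {\bf(B1)}, {\bf(B3)}, and {\bf(B2)} with any $q<2$ in place of $q>2$.
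\end{remark}

\section{Applications}

Consider Epstein-Zin preferences with time preference $\delta>0$, risk aversion $\gamma<1$ and elasticity of intertemporal substitution $\psi>1$. Suppose that
\[
\theta=\frac{1-\gamma}{1-1/\psi}>1.
\]
This range lies outside the two monotone cases considered in \cite{Tang}. Let $y$ be $(1-\gamma)$ times the utility, and let the consumption rate $\mathsf c\in[\mathsf c_1,\mathsf c_2]\subset(0,\infty)$ be a component of the control. Deduct a bounded Lipschitz running charge $\rho(t,x,u)\ge\rho_0>0$, and extend the power term by zero to negative $y$. The aggregator becomes
\[
f=\delta\theta\Big(\mathsf c^{1-1/\psi}(y^+)^{1-1/\theta}-y\Big)-\rho(t,x,u).
\]
Its slope in $y$ is $+\infty$ at $y=0$, and the charge can drive the utility through this level.

Let the state satisfy {\bf(A1)}-{\bf(A2)} and let $\Phi$ be bounded and Lipschitz. This covers non-degenerate factor processes with bounded Lipschitz coefficients, but not the degenerate wealth equation of \cite{Tang}. Bounded solutions obey an a priori bound, so we may freeze $y$ outside a large interval, and then {\bf(B1)} holds.

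If $\theta>2$, take $k_+=0$ and $k_-(y)=Cy^{-1/\theta}\mathbf 1_{(0,y_0)}(y)$ with $y_0$ small. Then {\bf(B2)} holds for $2<q<\theta$, and {\bf(B3)} holds because $f\le-\rho_0/2$ near $y=0$. By Theorem \ref{main}, the value function is the unique bounded viscosity solution of the HJB equation, and it satisfies the dynamic programming principle.

If $1<\theta\le2$, take a constant consumption rate with $\delta\theta\mathsf c^{1-1/\psi}=1$ and a small constant charge. Theorem \ref{counter} then gives two bounded solutions. So $\theta=2$ is the exact threshold for uniqueness in this class of models.

\appendix
\section{Appendix: Some estimates}

The first lemma uses the method of Ishii and Lions \cite{IL}.

\begin{lemma}\label{A1}
Under {\bf(A1)}, {\bf(A2)} and {\bf(B1)}, the functions $V_j^\pm$ are bounded, Lipschitz in $x$ and $1/2$-H\"older in $t$, with constants independent of $j$.
\end{lemma}

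\begin{proof}
Let $V=V_j^\pm$. Comparison with $\pm Ce^{C(T-t)}$ gives $|V|\le N$. The corresponding function $\ell$ satisfies $|\ell|\le C(1+|p|)$ for $|y|\le N$.

Put $\psi(r)=1-e^{-Ar}$, and take $P_0$ with $P_0\psi(1)\ge\max(2N,\operatorname{Lip}\Phi)$. Suppose that
\[
V(t,x)-V(t,x')-P_0\psi(|x-x'|)-\beta\sqrt{1+|x|^2}-\beta/t
\]
has a positive maximum for small $\beta>0$. At the maximum point, $t<T$ and $0<r=|x-x'|<1$.

Write $a=\frac\lambda2I+\tilde\varsigma^2$, where the symmetric matrix $\tilde\varsigma$ is uniformly Lipschitz in $x$. Let $e=(x-x')/r$. Test the matrix inequality of the theorem of sums with the pair $(e,-e)$, with the pairs $(e',e')$ for $e'$ in an orthonormal basis of $e^\perp$, and with the pairs of columns of $\tilde\varsigma(x)$ and $\tilde\varsigma(x')$. The two viscosity inequalities then give
\[
0\le2\lambda P_0\psi''(r)+CP_0\psi'(r)+C=P_0\psi'(r)(C-2\lambda A)+C.
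\]
This is false if we choose first $A$ and then $P_0$ large. So $V$ is $P$-Lipschitz in $x$, with $P=AP_0$.

Finally, for $t<s$ and $r\le\sqrt T$, compare $V$ with the strict classical barriers
\[
V(s,x_0)\pm\Big(P\sqrt{|x-x_0|^2+r^2}+C(s-t)/r\Big).
\]
This gives $|V(t,x_0)-V(s,x_0)|\le Pr+C(s-t)/r$. Take $r=\sqrt{s-t}$.
\end{proof}

The second lemma is the dyadic martingale argument used in regularization by noise, see \cite{CG,Le}.

\begin{lemma}\label{A2}
Let $A_s=\int_t^s\xi_\tau\,d\tau$, where $\xi$ is bounded and progressively measurable. Suppose that $|E_s[A_{s'}-A_s]|\le C_0(s'-s)^{1/2+\delta}$ for $t\le s<s'\le T$, with $\delta>0$. Then $E[e^{A_s}]\le C$, where $C$ depends only on $C_0$, $\delta$ and $T$.
\end{lemma}

\begin{proof}
Divide $[t,s]$ into $2^j$ equal parts $[t_i,t_{i+1}]$ with midpoints $m_i$, and put $S_j=\sum_iE_{t_i}[A_{t_{i+1}}-A_{t_i}]$. Then $|S_0|\le C$. Since $\xi$ is bounded, $S_j\to A_s$ in $L^2$. The difference
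\[
S_{j+1}-S_j=\sum_i(E_{m_i}-E_{t_i})[A_{t_{i+1}}-A_{m_i}]
\]
is a sum of $2^j$ martingale differences, each bounded by $C2^{-j(1/2+\delta)}$. The Azuma-Hoeffding inequality gives
\[
E\big[e^{\nu(S_{j+1}-S_j)}\big]\le\exp\big(C\nu^22^{-2j\delta}\big)\qquad\text{for all }\nu.
\]
H\"older's inequality with the exponents $\nu_j=2^{j\delta}/(1-2^{-\delta})$ bounds $E[e^{S_j}]$ uniformly in $j$. Fatou's lemma completes the proof.
\end{proof}

\end{document}
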